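# Characterizing What Scheduling Can Save at a Processor-Sharing MME with Equal-Size Requests

Claude

*Autonomous unpublished manuscript*

**Abstract—** Under massive IoT traffic, the Mobility Management Entity (MME) of a cellular core performs essentially the same work for every bearer request and shares its processor among the pending ones. Vitale et al. characterized the resulting delay for Poisson requests and used it to scale the MME. We determine how much a better scheduler could save, for a single server, equal-size requests and arbitrary arrivals. No scheduler, even one that knows the future, can divide the maximum delay of processor sharing (PS) by more than $e^{e-2}\approx2.0509$, and a burst followed by a steady stream approaches this factor. We find the exact factor at every higher PS capacity; it equals one at $1/\ln2$ times the competitor's capacity. Under stable stationary ergodic arrivals, the same factor is the worst ratio between the FIFO and PS tail exponents. Twice the capacity, and no less, lets PS match every scheduler in every nondecreasing convex cost of delay. Given any fixed capacity margin, the maximum-delay bound extends to procedures that visit the MME several times, up to a lower-order term for large bursts.

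## I. Introduction

With the Control Plane Cellular IoT optimization, each IoT transmission triggers a bearer procedure, and most of the associated computation falls on the MME. Vitale, Chiasserini, Malandrino and Tadesse [1] profiled an implementation of the core network. They found that the work per procedure is essentially constant and that the MME behaves like a PS server. They then derived a Poisson approximation of the requests, merged the messages of a procedure into one job, and sized the MME from the delay tail of the M/D/1-PS queue.

That analysis takes the service policy as given. In a virtualized core, however, an operator who misses a delay target can either add capacity or change the scheduler. Choosing between the two requires:

- a lower bound on the delay of every scheduler, relative to that of PS;
- the extra capacity with which PS makes up the difference.

Both should hold without the Poisson assumption, since IoT sources fire in groups. For equal-size jobs and general arrivals, a relation between PS and FIFO is known for the *mean* delay [2]. Here we compare maximum delays, tails and convex costs. Let the PS server be $s\ge1$ times as fast as its competitor, and define

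$$
R(s)=\begin{cases}\exp\!\big(e^{1/s}-2\big), & 1\le s\le 1/\ln 2,\\[2pt] e^{1/s}-1, & s\ge 1/\ln 2 .\end{cases}\tag{1}
$$

For equal-size requests, our contributions are the following.

*(i)* The worst-case ratio between the maximum delay of PS and that of the best schedule is exactly $R(s)$. In particular, $R(1)=e^{e-2}$ and $R(1/\ln2)=1$.

*(ii)* For every stationary ergodic input under which the competitor is stable, the tail exponent of PS is at least that of FIFO divided by $R(s)$. Some input attains equality.

*(iii)* Speed $s=2$ is necessary and sufficient for PS to match every schedule, on every input, in every nondecreasing convex cost. At $s=1$, we place the corresponding delay factor between $e^{e-2}$ and $e$.

*(iv)* For $s>1$, the bound in (i) holds without merging messages, up to a lower-order term for large bursts, provided that each procedure spends a bounded time outside the MME.

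*(v)* We obtain a closed-form scaling rule for token-bucket traffic.

Sec. II sets up the model. Sec. III treats the maximum delay, and Sec. IV treats tails, convex costs and multi-message procedures. Sec. V applies the bounds to scaling. Sec. VI discusses earlier work and Sec. VII concludes. Proofs are in the appendices.

## II. System Model and Preliminaries

### A. The MME and its competitor

Finitely many requests arrive at times $a_1\le a_2\le\cdots$, and each needs one unit of work. The delay of a request runs from its arrival to its completion.

The PS server has speed $s\ge1$, which it divides equally among the requests present. We write $\rho=1/s$. A *reference schedule* is any schedule of the same requests on a server of speed 1. It may preempt, idle and use knowledge of future arrivals.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $V_j$ | delay of request $j$ under PS at speed $s$ |
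| $D_j$ | its delay in a reference schedule |
| $F_j$ | its delay under FIFO at speed 1 |
| $u_j$ | its virtual arrival time |
| $x_{ij}$ | work done on $j$ while $i$ is present, under PS |
| $y_+$ | $\max\{y,0\}$ |

### B. The FIFO benchmark

Unrolling the FIFO recursion gives

$$F_j=\max_{l\le j}\,\{\,j-l+1-(a_j-a_l)\,\}.\tag{2}$$

Thus $\max_jF_j\le\sigma$ if and only if every closed interval of length $\tau$ contains at most $\sigma+\tau$ arrivals. The following classical fact reduces all reference schedules to FIFO.

**Lemma 1.** *For every reference schedule and every nondecreasing convex $\varphi$, we have $\sum_j\varphi(F_j)\le\sum_j\varphi(D_j)$. Also, $\max_jF_j\le\max_jD_j$.*

*Proof:* See Appendix A.

### C. Virtual time

Consider one busy period of the PS server, and number its requests from 1, with $a_1=0$. The virtual time $u(t)$ starts at 0 and grows at rate $s$ divided by the number of requests present. Set $u_j=u(a_j)$.

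Request $j$ is present exactly while $u_j\le u<u_j+1$, and it receives one unit of work per unit of virtual time. The server never idles while $i$ is present, so

$$x_{ij}=(1-|u_i-u_j|)_+,\qquad V_i=\rho\sum_jx_{ij}.\tag{3}$$

The work done by time $a_j$ is $sa_j=\sum_{l\le j}\min\{u_j-u_l,1\}$. Define

$$g(v)=1-\rho\min\{v,1\}\qquad(v\ge0).$$

This function is nonincreasing, with $g(0)=1$ and $g(v)\ge(1-v)_+$. Choosing $l$ in (2) to be the first request of the busy period yields

$$F_j\ \ge\ j-a_j\ =\ \sum_{l\le j}g(u_j-u_l)\ =:\ H_j.\tag{4}$$

It therefore suffices to compare $V$ with $H$ within each PS busy period.

## III. Maximum Delay Characterization

The argument has three steps:

*(i)* by (3) and (4), both $V_i$ and $H_j$ are linear in the counting measure of the virtual arrival times;

*(ii)* maximizing the former subject to a bound on the latter is thus a linear program, for which we give an explicit dual solution;

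*(iii)* a burst followed by a steady stream makes the dual bound tight.

We carry out step (ii) for weighted requests, as Sec. IV will need.

**Proposition 1.** *Take finitely many real numbers $u_l$ and weights $w_l\ge0$, and let*

$$Z(u)=\sum_{l:\,u_l\le u}w_l\,g(u-u_l).$$

*If $Z(u)\le\sigma$ for all $u\le v+1$, then*

$$\rho\sum_lw_l\,(1-|u_l-v|)_+\le R(s)\,\sigma .$$

*Proof:* See Appendix B.

For step (iii), let $\mathcal I_n$ consist of $n$ requests at time 0 and one request at each of the times $1,2,\dots,5n$.

**Theorem 1.** *Let $s\ge1$.*

*(a) For every arrival sequence and every reference schedule,*
$$\max_jV_j\le R(s)\max_jD_j .$$

*(b) For every $n\ge1$, the sequence $\mathcal I_n$ has $\max_jF_j=n$ and $\max_jV_j\ge R(s)\,n-5$.*

*Proof:* See Appendix C.

At equal capacity, then, a new scheduler can reduce the maximum delay by a factor of at most $2.0509\ldots$, and no smaller constant is valid. PS matches every reference schedule on every input exactly when $s\ge1/\ln2$.

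The proof also explains the two branches of (1). For $s\ge1/\ln2$, the request that nearly attains the bound belongs to the initial burst. For $s<1/\ln2$, it arrives later, when the burst has received about a fraction $s(e^{1/s}-2)$ of its service.

## IV. Delay Distribution and Multi-Message Analysis

### A. Tail exponents

The maximum delay of a long random sequence is typically unbounded. We therefore extend Theorem 1 to every delay threshold.

**Theorem 2.** *For every $s\ge1$, every arrival sequence and every $\theta\ge0$,*

$$\sum_j\big(V_j-R(s)\theta\big)_+\ \le\ \frac2s\sum_j(F_j-\theta)_+\ +\ R(s)\,\theta\cdot\#\{j:F_j>\theta\}.\tag{5}$$

*Proof:* See Appendix D.

Taking $\theta=\max_jF_j$ recovers Theorem 1(a), and $\theta=0$ gives the factor $2/s$ for the mean. For a random delay $X$, define its tail exponent as

$$\gamma(X)=\liminf_{y\to\infty}\ -\frac1y\ln\mathbb P(X>y).$$

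**Corollary 1.** *Let the inter-arrival times form a stationary ergodic sequence with finite mean greater than 1. Let $V$ and $F$ be the steady-state delays of a request under PS at speed $s\ge1$ and under FIFO at speed 1. Then*

$$\gamma(V)\ge\gamma(F)/R(s).$$

*There is such an input with $\gamma(F)=\ln2$ and $\gamma(V)=(\ln2)/R(s)$.*

*Proof:* See Appendix D.

The corollary allows simultaneous arrivals and arbitrary dependence, and it needs no large deviation principle for the input.

### B. Convex costs

The last term of (5) can be removed if we allow a larger factor. Define

$$M(s)=\begin{cases}1+(2-s)(e^{1/s}-1),&1\le s\le2,\\ 2/s,&s\ge2.\end{cases}$$

**Theorem 3.** *For every $s\ge1$, arrival sequence, reference schedule and nondecreasing convex $\varphi$,*

$$\sum_j\varphi(V_j)\le\sum_j\varphi\big(M(s)D_j\big).$$

*For no $s$ can $M(s)$ be replaced by a constant below $\max\{2/s,\,R(s)\}$. In particular, $M(s)$ is optimal for $s\ge2$.*

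*Proof:* See Appendix E.

Since $M(2)=1$, doubling the capacity of a PS MME is at least as good as any change of scheduler. This holds simultaneously for the mean, for every $\ell_p$ norm, and for the average of the worst 1% of the delays. No smaller increase has this property. At equal capacity, $M(1)=e$, so none of these quantities can be improved by more than a factor $e$.

### C. Procedures with several messages

An actual bearer procedure leaves the MME and returns several times. The analysis in [1] approximates it by one job plus a constant delay. For the maximum delay, we can dispense with this approximation.

Let each procedure alternate between visits to the MME and stays elsewhere, with at most one of its messages at the MME at any time. Its messages need at most one unit of work in total, and its stays elsewhere last at most $K$ in total. Message sizes and stays are otherwise arbitrary and may differ between procedures. The MME serves the messages present by PS at speed $s$.

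**Theorem 4.** *Let $1\le s'<s$, and suppose that at most $\sigma+\tau$ procedures start in any closed interval of length $\tau$. Then every procedure lasts at most*

$$R(s')\,\sigma+\frac{8sK}{s-s'} .$$

*Proof:* See Appendix F.

For fixed $s>1$ and $K$, and large $\sigma$, the choice $s'=s-\sigma^{-1/2}$ gives $R(s)\sigma+O(\sqrt\sigma)$. Single-message procedures belong to this class, so Theorem 1(b) shows that the leading term is optimal.

If every procedure needs exactly one unit of work, we may take $\sigma=\max_jF_j$. By Lemma 1, every speed-1 schedule of the messages makes some procedure last at least this long. The gain from any scheduler is then at most $R(s)+O(\sigma^{-1/2})$.

## V. Exploitation and Limits

**Exploitation.** Return to single-job requests. Suppose that at most $b+\lambda\tau$ of them arrive in any closed interval of $\tau$ seconds, where $b\ge1$ is an integer. Let the MME process $\mu\ge\lambda$ requests per second.

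Apply Theorem 1 with time unit $1/\lambda$. The worst-case PS delay over all such traffic lies between

$$R(\mu/\lambda)\,\frac b\lambda-\frac5\lambda\qquad\text{and}\qquad R(\mu/\lambda)\,\frac b\lambda .$$

For a deadline $\Delta$, put $z=\lambda\Delta/b$. Inverting (1), PS meets the deadline with capacity

$$\mu_{\rm PS}=\begin{cases}\lambda/\ln(1+z),&z\le1,\\ \lambda/\ln(2+\ln z),&1\le z\le e^{e-2},\\ \lambda,&z\ge e^{e-2}.\end{cases}$$

Every scheduler needs $\mu\ge\max\{\lambda,b/\Delta\}$, because the traffic may be a long regular stream or a single burst. The ratio of $\mu_{\rm PS}$ to this lower bound peaks at $z=1$, where it equals $1/\ln2$. Rescheduling can thus save at most $1-\ln2\approx30.7\%$ of $\mu_{\rm PS}$.

For example, take $\lambda=1000$ requests/s, $b=100$ and $\Delta=0.1$ s. Every scheduler needs at least 1000 requests/s, and 1443 suffice for PS. The standard busy-period bound $b/(\mu-\lambda)$ [3] would call for 2000.

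**Limits.** The design target in [1] is a 99th percentile. No constant-factor bound holds for that quantity over arbitrary arrivals, because a scheduler can sacrifice 1% of the requests.

To see this, take $s=1$, with $n$ requests at time 0 and one at each of the times $1,\dots,100n$. Under PS, each request waits at least for the work present just after its arrival instant, so every delay is at least $n$. A schedule that postpones the first $n$ requests to the end gives delay 1 to more than 99% of all requests. The average of the worst 1%, which Theorem 3 covers, does account for the sacrificed requests.

## VI. Related Work

A first group of works studies PS delay in stochastic models. The closest to ours is by Brandt and Brandt [2], who derive a sample-path relation between PS and FIFO and obtain the mean delay in G/D/1-PS. The case $\theta=0$, $s=1$ of (5) is a consequence of that comparison and is not new.

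Egorova, Zwart and Boxma [4] give the exact tail asymptotics of M/D/1-PS, on which [1] relies. Their result is more precise than Corollary 1 but is specific to Poisson input. Mandjes and Zwart [5] treat renewal input under a condition that excludes deterministic service.

Among deterministic analyses, Cruz [3] provides the token-bucket framework and the busy-period bound. Parekh and Gallager [6] use virtual time and bound delays under generalized processor sharing. Their bounds concern a fixed set of sessions with guaranteed shares, whereas here every request takes its own share.

In competitive analysis, PS is known as Round Robin. Motwani, Phillips and Torng [7] prove a factor 2 for the mean delay of simultaneous jobs by counting pairwise delays, a device that Appendices D and E also use. Comparison with a slower competitor was developed by Kalyanasundaram and Pruhs [8]. For arbitrary job sizes, Round Robin is constant-competitive for the mean at speed $2+\varepsilon$ [9], and for $\ell_p$ norms at larger speeds [10]; see [11] for a recent account. The optimality of FIFO for the maximum delay appears in [12], and interchange arguments like that of Lemma 1 are standard [13].

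We know of no earlier determination of the factor $R(s)$, of the threshold $1/\ln2$, or of the capacity at which PS dominates all schedules of equal jobs in all nondecreasing convex costs.

## VII. Conclusions

The two properties of the MME measured in [1], constant work and processor sharing, limit what any other scheduler can achieve. For the maximum delay, the possible gain is exactly $e^{e-2}$ in delay, or $1/\ln2$ in capacity. For all nondecreasing convex costs together, it is exactly 2 in capacity.

Two questions remain open. We have not determined the optimal constant in Theorem 3 for $1\le s<2$; at $s=1$ it lies in $[e^{e-2},e]$. Also, Theorem 4 needs a capacity margin, and we do not know whether its leading term remains valid at $s=1$.

## Appendix A: Proof of Lemma 1

Let $C_1\le C_2\le\cdots$ be the sorted completion times of the reference schedule, and fix $l\le j$. Of the $j$ requests that complete first, at least $j-l+1$ have index at least $l$. All their work is done after $a_l$, so $C_j\ge a_l+j-l+1$. By (2), $C_j-a_j\ge F_j$.

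Extend $\varphi$ by $\varphi(0)$ on the negative axis. For $a\le a'$ and $c\le c'$, convexity gives

$$\varphi(c-a)+\varphi(c'-a')\le\varphi(c'-a)+\varphi(c-a').$$

Sorting the completion times by such exchanges yields

$$\sum_j\varphi(D_j)\ge\sum_j\varphi(C_j-a_j)\ge\sum_j\varphi(F_j).$$

The claim on maxima follows with $\varphi(y)=(y-\max_jD_j)_+$. ∎

## Appendix B: Proof of Proposition 1

By translation, assume $v=0$. Write $R=R(s)$ and $v^*=\max\{0,(e^\rho-2)/\rho\}$. Since $e^\rho<2+\rho$ on $(0,1]$, we have $v^*<1$. Define

$$\Psi(u)=\begin{cases}0,&u\ge1,\\ e^{\rho(1-u)}-1,&0\le u\le1,\\ (\rho u+e^\rho-1)\,e^{-\rho u},&-v^*\le u\le0,\\ R,&u\le-v^*.\end{cases}$$

Checking the two branches of (1) shows that $\Psi$ is continuous and that $R\le e^{\rho v^*}$. On $(-v^*,0)$,

$$\Psi'(u)=\rho e^{-\rho u}(2-e^\rho-\rho u)\le0.\tag{6}$$

Hence $-\Psi'$ is nonnegative, is supported on $[-v^*,1]$, and has integral $R$.

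Let $h(u)=\Psi(u)-\rho\int_u^{u+1}\Psi$. This function is continuous and vanishes for $u\ge1$. Away from breakpoints,

$$h'(u)=\Psi'(u)+\rho\Psi(u)-\rho\Psi(u+1).$$

Substituting the pieces of $\Psi$, we find:

- on $(0,1)$, $h'=-\rho$;
- on $(-v^*,0)$, $h'=\rho$;
- on $(-1,-v^*)$, $h'=\rho(R+1-e^{-\rho u})\le\rho$, because $e^{-\rho u}\ge e^{\rho v^*}\ge R$.

For $u\le-1$, we have $h(u)\ge R-\rho R\ge0$. Integrating leftwards from $u=1$ therefore gives

$$h(u)\ge\rho(1-|u|)_+\quad\text{for all }u,\qquad\text{with equality for }u\ge-v^*.\tag{7}$$

Integration by parts shows that $\int_a^\infty g(u-a)(-\Psi'(u))\,du=h(a)$ for every $a$. Summing over the points $u_l$,

$$\sum_lw_l\,h(u_l)=\int_{-v^*}^1Z(u)\,(-\Psi'(u))\,du.\tag{8}$$

The right side is at most $R\sigma$, and (7) completes the proof. ∎

## Appendix C: Proof of Theorem 1

**(a)** Fix a busy period and take unit weights. The function $Z$ vanishes before the first arrival and is nonincreasing between consecutive virtual arrival times. At each such time it equals $H_j$, where $j$ is the last request arriving then. Thus $Z\le\max_jF_j$ by (4). Now apply Proposition 1 with $v=u_i$, followed by (3) and Lemma 1.

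**(b)** In $\mathcal I_n$, we have $F_j=\min\{j,n\}$. Let $i$ be the last request of the first PS busy period with $u_i\le v^*$. Since $v^*<1$, it arrives before the initial burst leaves. By part (a), $a_i\le Rn$, and request $i$ leaves by time $2Rn<5n$.

At every time $t$ before that departure, $n+\lfloor t\rfloor$ requests have arrived and $st$ units of work have been done. Consequently,

$$Z(u(t))=n+\lfloor t\rfloor-t>n-1,$$

that is, $Z>n-1$ on $[0,u_i+1)$.

Every request of the busy period has $u_l-u_i\ge-v^*$, so (7) holds with equality at these points. Applying (8) to them, and using (3),

$$V_i=\int_{-u_i}^1Z(u_i+u)\,(-\Psi'(u))\,du\ \ge\ (n-1)\,\Psi(-u_i).$$

The next request arrives at time $a_i+1$, at a virtual time beyond $v^*$. At least $n$ requests are present until virtual time 1, so $v^*-u_i\le s/n$.

By (6), $|\Psi'|\le\rho\,e^{e-2}(e-2)<2\rho$ on $(-v^*,0)$. Therefore $\Psi(-u_i)\ge R-2/n$, and

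$$V_i\ge(n-1)(R-2/n)\ge Rn-R-2\ge Rn-5.\qquad∎$$

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Fix a busy period. We keep as much of each request as the threshold allows, by setting successively

$$w_j=\min\Big\{1,\ \theta-\sum_{l<j}w_l\,g(u_j-u_l)\Big\},\qquad z_j=1-w_j .$$

As $g$ is nonincreasing and $g(0)=1$, induction gives $w_j\ge0$ and $\sum_{l\le j}w_l\,g(u_j-u_l)\le\theta$. The weighted function $Z$ is thus at most $\theta$ everywhere. By Proposition 1,

$$\rho\sum_lw_lx_{il}\le R\theta\quad\text{for every }i.\tag{9}$$

If $z_j>0$, then $\sum_{l\le j}w_l\,g(u_j-u_l)=\theta$, and so

$$H_j-\theta=\sum_{l\le j}z_l\,g(u_j-u_l)\ge\sum_{l\le j}z_lx_{lj}>0.\tag{10}$$

By (3) and (9), $(V_i-R\theta)_+\le\rho\sum_lz_lx_{il}$. Sum over $i$, write $1=w_i+z_i$, and use the symmetry of $x$ together with (9):

$$
\begin{aligned}
\sum_i(V_i-R\theta)_+&\le\sum_lz_l\,\rho\sum_iw_ix_{il}+\rho\sum_{i,l}z_iz_lx_{il}\\
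&\le R\theta\sum_lz_l+2\rho\sum_jz_j\sum_{l\le j}z_lx_{lj}.
\end{aligned}
$$

By (10) and $z_j\le1$, this is at most

$$R\theta\cdot\#\{j:H_j>\theta\}+2\rho\sum_j(H_j-\theta)_+ .$$

Use (4) and add over the busy periods. ∎

**Corollary 1.** The stationary FIFO queue has load below 1, so it empties infinitely often. The PS server is at least as fast and never idles with work present, so it is empty at those times too.

Apply (5) to the requests between two such times, divide by their number, and let the second time tend to infinity. The ergodic theorem gives

$$\mathbb P(V>R\theta+1)\le\mathbb E(V-R\theta)_+\le2\rho\,\mathbb E(F-\theta)_++R\theta\,\mathbb P(F>\theta).$$

For any $0<\gamma'<\gamma(F)$, the right side is $O(\theta e^{-\gamma'\theta})$. Hence $\gamma(V)\ge\gamma(F)/R$.

For equality, concatenate independent blocks. Each block draws $m$ with $\mathbb P(m=k)=2^{-k}$ for $k\ge1$, consists of $\mathcal I_m$, and lasts $7m$ time units. Both queues are empty at the end of a block. A block holds $6m$ requests, 12 on average, so the stationary version of this input is ergodic with mean inter-arrival time $7/6$.

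The number of requests in a block with $F_j>y$ is zero if $m\le y$, and lies between 1 and $6m$ otherwise. Thus $\gamma(F)=\ln2$. By Theorem 1(b), $\mathbb P(V\ge Rk-5)\ge2^{-k}/12$ for every $k$, so $\gamma(V)\le(\ln2)/R$. ∎

## Appendix E: Proof of Theorem 3

First let $1\le s\le2$. Fix $\theta\ge0$ and a busy period, and write $M=M(s)$.

**Splitting the overlaps.** Put

$$P_j=\sum_{l\le j}x_{lj},\qquad T_j=\sum_{l\le j}(1-x_{lj}),\qquad c_j=\big(\theta-(1-\rho)T_j\big)_+ .$$

Then $H_j=P_j+(1-\rho)T_j$. For each $j$, choose $f_{lj}\in[0,x_{lj}]$ greedily in the order $l=j,j-1,\dots,1$, until their sum reaches $\min\{P_j,c_j\}$. What remains satisfies

$$\sum_{l\le j}(x_{lj}-f_{lj})=(P_j-c_j)_+\le(H_j-\theta)_+ .$$

Let $p_i=\sum_{l\le i}f_{li}$ and $G_i=\sum_{j>i}f_{ij}$. By (3), $sV_i=p_i+G_i+X_i$, where $X_i\ge0$ collects the remainders involving $i$. Each remainder is counted at most twice, so

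$$\sum_iX_i\le2\sum_j(H_j-\theta)_+ .\tag{11}$$

**Bounding $p_i+G_i$.** Fix $i$ and write $p=p_i$. Note that $p\le\theta$ and $p\le i$. Let $J=\{j>i:f_{ij}>0\}$, and for $j\in J$ put $v_j=u_j-u_i\in[0,1)$.

For $j\in J$, the greedy rule has used all of $x_{lj}$ for $i<l\le j$, and $c_j>0$. Hence

$$\sum_{i<l\le j}x_{lj}\le\theta-(1-\rho)T_j .$$

Each $l\le i$ contributes at least $v_j$ to $T_j$, so $T_j\ge pv_j+\sum_{i<l\le j}(1-x_{lj})$. Combining the two inequalities,

$$\sum_{i<l\le j}g(u_j-u_l)\le\theta-(1-\rho)\,p\,v_j .$$

Discard the terms with $l\notin J$, and let $A(v)=\#\{j\in J:v_j\le v\}$. At every jump point $v$ of $A$, the last inequality gives

$$A(v)-\rho\int_0^vA\le\theta-(1-\rho)pv.$$

With $q=s-1\in[0,1]$, so that $1-\rho=\rho q$, this implies

$$A(v)\le\theta+\rho\int_0^v(A(y)-qp)_+\,dy .$$

The right side is nonnegative and nondecreasing, so the inequality holds for all $v\in[0,1]$. Since $\theta\ge qp$, Grönwall's inequality yields $(A(v)-qp)_+\le(\theta-qp)e^{\rho v}$.

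Set $L=s(e^\rho-1)$, which lies in $[1,e-1]$. Then

$$G_i\le\sum_{j\in J}(1-v_j)=\int_0^1A\le qp+(\theta-qp)L .$$

In the resulting bound on $p+G_i$, the coefficient of $p$ is $1+q-qL>0$. Replacing $p$ by $\theta$ gives

$$p_i+G_i\le\big(1+q+(1-q)L\big)\theta=sM\theta .\tag{12}$$

Since $L\ge1$, this expression also shows that $sM\ge2$.

**Conclusion for $s\le2$.** Combine (11), (12) and (4), and add over the busy periods:

$$\sum_j(V_j-M\theta)_+\le\frac2s\sum_j(F_j-\theta)_+\le\sum_j(MF_j-M\theta)_+ .$$

On any finite subset of $[0,\infty)$, a nondecreasing convex $\varphi$ agrees with a constant plus a nonnegative combination of the functions $y\mapsto(y-M\theta)_+$, $\theta\ge0$. Hence $\sum_j\varphi(V_j)\le\sum_j\varphi(MF_j)$, and Lemma 1 gives the claim.

**The case $s>2$.** After rescaling time, the case $s=2$ bounds the cost of PS at speed $s$ by that of FIFO at speed $s/2$. The delay of request $j$ in the latter is

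$$\max_{l\le j}\Big\{\tfrac2s(j-l+1)-(a_j-a_l)\Big\}\le\tfrac2sF_j .$$

Lemma 1 again gives the claim.

**Lower bounds.** For $n$ simultaneous requests, $\sum_jV_j=n^2/s$ and $\sum_jF_j=n(n+1)/2$. This excludes every constant below $2/s$. A constant $M'<R(s)$ is excluded by $\mathcal I_n$ for large $n$, with $\varphi(y)=(y-M'n)_+$. ∎

## Appendix F: Proof of Theorem 4

We may assume $K>0$, since the case $K=0$ follows by letting $K\downarrow0$. In this appendix, $\rho=1/s'$, and $g$ and $Z$ are defined with this value.

Let $Q(t)$ count the procedures in progress, whether at the MME or elsewhere. Put $B=ss'K/(s-s')$, and define a new virtual clock by

$$u'(t)=\frac{s'}{\max\{Q(t),B\}} .$$

Write $t(u)$ for its inverse, and $u_j$ for its reading when procedure $j$ starts.

A message at the MME is served at rate at least $s/Q\ge(s/s')u'$. The clock therefore advances by at most $s'/s$ during all the visits of one procedure. During that procedure's stays elsewhere, it advances by at most $s'K/B=1-s'/s$. So each procedure lasts at most one unit of virtual time.

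Fix a procedure $i$, and shift the clock so that $u_i=0$. Let

$$t_0=\sup\{t\le t(-1):Q(t)<B\},\qquad u_0=u(t_0)\le-1 .$$

Call a procedure *new* if it starts at or after $t_0$. Fewer than $B$ other procedures are in progress at $t_0$, and they all finish by virtual time $u_0+1\le0$. Moreover, $Q\ge B$ between virtual times $u_0$ and $-1$.

Let $N(u)$ count the new procedures with $u_j\le u<u_j+1$. For almost every $u>u_0$,

$$\max\{Q,B\}\le N(u)+B\,\mathbf 1\{u<u_0+1\}+B\,\mathbf 1\{u\ge-1\}.\tag{13}$$

Since $dt=\rho\max\{Q,B\}\,du$, it follows that for $u_0\le u\le1$,

$$t(u)-t_0\le\rho\int_{u_0}^uN+3\rho B .$$

Form $Z$ from the new procedures, with unit weights. At most $\sigma+t(u)-t_0$ of them have started by virtual time $u\in[u_0,1]$, so

$$Z(u)=\#\{\text{new }j:u_j\le u\}-\rho\int_{u_0}^uN\ \le\ \sigma+3\rho B .$$

Also, $Z=0$ before $u_0$. By (13) and Proposition 1 at speed $s'$, procedure $i$ lasts at most

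$$t(1)-t(0)\le\rho\sum_{\text{new }j}(1-|u_j|)_++\rho B\le R(s')(\sigma+3\rho B)+\rho B .$$

Finally, $3R(s')+1<8$ and $\rho B=sK/(s-s')$. ∎
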